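# The Length of Cutting-Planes Certificates for Identifying Code Sets of Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latour, Sen, Basu, Zhou and Meel model the Earth as a soccer ball. They certify, by a cutting-planes refutation, that nine satellites cannot identify its 32 regions. We ask how long such a certificate must be for a map with $n$ irregular regions. For their pseudo-Boolean encoding, and for maps in which each region has at most $\Delta$ neighbours, with $\Delta\ge 21$ fixed, we prove that the worst-case length is $2^{\Theta(\sqrt n)}$. The lower bound is unconditional. It allows arbitrary coefficients and any sound inference from at most two inequalities, but no new variables. Without a degree restriction, we prove an upper bound of $2^{O(\sqrt n\log n)}$.

## 1 Introduction

Suppose that an event in one region of the Earth can be noticed from that region and from its neighbours. Satellites that locate every such event form an *Identifying Code Set* (ICS) of the adjacency graph of the regions. Latour et al. [LSB+24] showed that the Soccer Ball Graph needs exactly ten satellites. They rule out nine with a machine-generated cutting-planes proof of 3884 lines, and they propose irregular regions as future work.

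This raises a question about the method: *how long does the certificate of optimality become when the soccer ball is replaced by an arbitrary map?* The answer limits every solver that writes such certificates, however well it searches.

We show that every planar graph of bounded degree that has an ICS has a certificate of length $2^{O(\sqrt n)}$. We then construct triangulations of the sphere, of maximum degree at most 21, whose certificates all have length $2^{\Omega(\sqrt n)}$.

The lower bound meets two obstacles. First, making an instance planar squares its size, so we must start from a bound that is exponential in the *total size* of a formula. Second, crossover gadgets add variables, and new variables can shorten proofs. We deal with both by proving a lower bound for a two-party problem and giving each party its own hemisphere.

Section 2 reviews earlier work, and Section 3 fixes the encoding and the proof system. Section 4 proves the upper bound. Section 5 treats the two-party problem, Section 6 turns it into a map, and Section 7 concludes.

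## 2 Related Work

### 2.1 Identifying Codes

Identifying codes are due to Karpovsky, Chakrabarty and Levitin [KCL98]. Minimising them is NP-hard in planar graphs [Aug10], but this yields long certificates only under a complexity assumption. Unconditional bounds for other planar problems are known in other models, such as tree-like resolution [IMOS14] and extended formulations [AT13].

### 2.2 Lengths of Cutting-Planes Proofs

Pudlák [Pud97] proved the first exponential lower bounds for unrestricted cutting planes. Later bounds come from lifting with the index gadget [GGKS18, dRV25] and from random formulas of logarithmic width [FPPR17, HP17, Sok23]. In these results the exponent is a power less than one of the formula size, which is too weak for our purpose. Section 5 therefore proves the required bound in full.

That section borrows several ideas:

- The two-party model and the deletion of exceptional rows and columns follow Garg, Göös, Kamath and Sokolov [GGKS18], whose work is the closest to ours.
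- Expansions of rectangles into nonnegative combinations of subcubes come from [GLM+16, KMR17], where the gadgets grow with the instance.
- The signed weight is Grigoriev's functional for parity constraints [Gri01]. Signed weights also appear in recent work on dag-like Lovász–Schrijver proofs [She26].
- Lemma 5 is a weak form of the decision list compression of Lovett, Wu and Zhang [LWZ20].

The states in Section 4 are sets of unsatisfied clauses, as in the dynamic programming of [STV15].

## 3 Problem Formulation

Let $G=(V,E)$ be a simple graph, and let $N^+(v)$ be the closed neighbourhood of $v$. Logarithms are to base 2.

**Definition 1.** A set $C\subseteq V$ is an *ICS* if the *signatures* $N^+(v)\cap C$ are nonempty and pairwise distinct. If $G$ has an ICS, then $\gamma(G)$ denotes the least size of one.

**Definition 2** ([LSB+24]). The formula $\mathcal F(G,b)$ has a Boolean variable $\xi_v$ for each vertex. Its *covering constraints* are
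$$\sum_{t\in N^+(v)}\xi_t\ge1\quad(v\in V),\qquad \sum_{t\in N^+(u)\triangle N^+(v)}\xi_t\ge1\quad(1\le \operatorname{dist}(u,v)\le2).$$
Its *budget constraint* is $\sum_v\xi_v\le b$.

The formula is satisfiable exactly when $G$ has an ICS of size at most $b$.

**Definition 3.** A *certificate* for $G$ is a sequence of linear inequalities that derives $0\ge1$ from $\mathcal F(G,\gamma(G)-1)$ and the bounds $0\le\xi_v\le1$. The rules are addition, multiplication by a positive integer, and division with rounding. A *semantic certificate* may infer any inequality that two earlier ones imply on $\{0,1\}^V$. The *length* is the number of inequalities.

Lines may be reused, and every certificate is a semantic certificate. Rules that introduce variables or only preserve satisfiability, such as redundance-based strengthening in VeriPB, are outside this definition.

## 4 Upper Bound on Certificate Length

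**Theorem 1.** *Let $G$ be a planar graph on $n$ vertices that has an ICS. Then $G$ has a certificate of length $2^{O(\sqrt n\log n)}$. If its maximum degree is $\Delta$, it also has one of length $2^{O(\Delta^3\sqrt n)}$.*

**Proof.** Planar graphs have pathwidth $O(\sqrt n)$ [Bod98]. Equivalently, there is an order $v_1,\dots,v_n$ in which each prefix $V_i=\{v_1,\dots,v_i\}$ has only $O(\sqrt n)$ vertices with a neighbour outside $V_i$. Call the set of these vertices $B_i$.

Identify each covering constraint with its support. Call $C\subseteq V_i$ *admissible at level $i$* if it meets every constraint contained in $V_i$. Its *state* is the family $\mathcal U$ of constraints that it misses. Let $Z$ be the set of vertices of $V_i$ that occur in $\mathcal U$. Let $g$ be the least size of a subset of $V\setminus V_i$ that meets every member of $\mathcal U$. For $i=n,\dots,0$ and every state at level $i$, we derive
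$$\Lambda:=n\sum_{v\in Z}\xi_v+\sum_{v\notin V_i}\xi_v\ \ge\ g .$$

At level $n$ this reads $0\ge0$. For $i<n$, put $v=v_{i+1}$. The set $C\cup\{v\}$ is admissible at level $i+1$, and its inequality weakens to
$$\Lambda-\xi_v\ge g-1 .$$
If $C$ is also admissible at level $i+1$, its inequality weakens to
$$\Lambda+n\xi_v\ge g .$$
If it is not, some constraint lies in $Z\cup\{v\}$, and $n$ times that constraint weakens to the same inequality. Adding $n$ times the first inequality to the second gives $(n+1)\Lambda\ge(n+1)g-n$, and division gives $\Lambda\ge g$.

At level 0 we obtain $\sum_v\xi_v\ge\gamma(G)$, which contradicts the budget. Each state costs $O(n)$ lines, so it remains to count states.

Two vertices of one constraint are at distance at most 4, and each constraint in a state has a vertex outside $V_i$. Hence the state is determined by the part of $C$ within distance 3 of $B_i$. This gives $2^{O(\Delta^3\sqrt n)}$ states.

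For arbitrary degrees, the state is determined by which signatures with respect to $C$ are empty and which are equal. The vertices of $V_i\setminus B_i$ have distinct nonempty signatures. Group the vertices outside $V_i$ by their neighbourhoods in $B_i$. By Euler's formula, at most $3|B_i|$ of these neighbourhoods have size two and at most $2|B_i|$ are larger, so there are at most $6|B_i|+1$ groups.

For each group and each vertex of $B_i$, record whether its signature is empty. Record also the first vertex with that signature, listing $V_i\setminus B_i$ first. These records determine the state, so there are at most $(2n)^{7|B_i|+1}$ states. ∎

## 5 Lower Bound for a Two-Party Problem

### 5.1 Rows, Columns and Staircases

There is a constant $c>0$ such that, for every large even $\nu$, some cubic graph $\Gamma$ on $\nu$ vertices satisfies $|\partial U|\ge c|U|$ whenever $|U|\le\nu/2$ [Bol88]. Here $\partial U$ is the set of edges leaving $U$.

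Number the edges of $\Gamma$ as $1,\dots,k$, and give its vertices signs $s_u\in\{\pm1\}$ with product $-1$. A vector $z\in\{\pm1\}^k$ *violates* $u$ if $\prod_{i\in\partial\{u\}}z_i\ne s_u$. Every $z$ violates some vertex.

Let $h$ be a large power of two, depending only on $c$. Put $A=[h^3]^h$ and $m=|A|$. A *row* is a tuple $x\in A^k$. A *column* is a tuple $y$ of $k$ *blocks* $y_i\in\{\pm1\}^A$. Write
$$y[x]=(y_i(x_i))_{i},$$
and use the same notation for subtuples. The symbols $\mu$ and $\mathbb E$, and all norms of functions, refer to uniform probability measures.

For a set $T$ of row–column pairs, let $T(x)=\{y:(x,y)\in T\}$. Call $T$ a *staircase* if the sets $T(x)$ form a chain under inclusion. These are the triangles of [GGKS18]. Deleting rows or columns from a staircase leaves a staircase.

**Theorem 2.** *Let $k$ be sufficiently large, and let $T_1,\dots,T_\ell$ be staircases, the last consisting of all pairs. Suppose that each $T_t$ satisfies one of the following:*

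1. *There is a vertex $u$ such that $y[x]$ violates $u$ for all $(x,y)\in T_t$.*
2. *$T_t$ is contained in the union of at most two earlier staircases.*

*Then $\ell\ge2^k$.*

We give all pairs signed weights with total 1 and show that rectangles inside each $T_t$ have very small weight. A union worsens this bound. The main step, Lemma 7, restores it by deleting a few rows and columns.

### 5.2 A Signed Weight

Put $w=\lfloor c\nu/13\rfloor$ and
$$p(z)=\sum_{|U|<\nu/4}\ \prod_{u\in U}s_u\prod_{i\in\partial U}z_i .$$
For a partial assignment $\alpha$ to $z$, let $|\alpha|$ be the size of its domain and $1_\alpha$ the indicator of its extensions. Put $\pi(\alpha)=\mathbb E[p\,1_\alpha]$.

**Lemma 1.** *We have $\mathbb Ep=1$, $|p|\le2^k$ and $|\pi(\alpha)|\le1$. If $|\alpha|\le3w$, then $\pi(\alpha)=0$ or $\pi(\alpha)\ge2^{-|\alpha|}$. If moreover $\alpha$ assigns the three edges at a vertex and violates it, then $\pi(\alpha)=0$.*

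**Proof.** The sets $U$ in the sum have distinct boundaries, because $\Gamma$ is connected. So the Fourier coefficients of $p$ lie in $\{0,\pm1\}$ and its constant term is 1. This proves the first sentence.

Let $\alpha$ have domain $I$, with $|I|\le3w<c\nu/4$. The sets $U$ with $|U|<\nu/4$ and $\partial U\subseteq I$ form a group under symmetric difference. Indeed, such a difference has size below $\nu/2$ and boundary in $I$, so by expansion its size is below $\nu/4$. The number $2^{|I|}\pi(\alpha)$ is the sum over this group of the character $U\mapsto\prod_{u\in U}s_u\prod_{i\in\partial U}\alpha_i$. It is therefore zero or the order of the group. A violated vertex makes the character nontrivial. ∎

Call $\alpha$ *safe* if $|\alpha|\le3w$ and $\pi(\alpha)>0$. For a function $Q$ of columns and a set $T$ of pairs, define
$$\Phi(x,Q)=\mathbb E_y\big[Q(y)\,p(y[x])\big],\qquad \Phi(T)=\mathbb E_x\,\Phi(x,1_{T(x)}).$$
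Then $|\Phi(T)|\le2^k\mu(T)$, and the set of all pairs has weight 1.

A *slab* is a subset of $A$ obtained by fixing one of the $h$ coordinates, so there are $h^4$ slabs. A *box* on $D\subseteq[k]$ is a tuple $S=(S_i)_{i\in D}$ of slabs. A row $x$ *fits* $S$ if $x_i\in S_i$ for all $i\in D$.

Let $Q\ge0$ be a function of some blocks, including those in $D$. Call $Q$ *$S$-uniform* if
$$\mathbb E\Big[Q\prod_{i\in D'}y_i(a_i)\Big]=0\qquad\text{for all nonempty }D'\subseteq D\text{ and all }a_i\in S_i .$$
The *capacity* $\operatorname{cap}_S(Y)$ of a set $Y$ is the maximum of $\mathbb EQ$ over $S$-uniform functions with $0\le Q\le1_Y$. It is monotone in $Y$.

Suppose that $\alpha$ is safe, that $S$ is a box on the remaining indices, and that $x$ fits $S$. If $Q$ is $S$-uniform and vanishes unless $y[x]$ extends $\alpha$, then $Q$ gives all extensions of $\alpha$ equal mass. Hence
$$\Phi(x,Q)=2^{|\alpha|}\pi(\alpha)\,\mathbb EQ\ \ge\ \mathbb EQ. \tag{1}$$

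A *pattern* $(\rho,\sigma,S)$ consists of two partial assignments and a box whose domains partition $[k]$. We use the parameters
$$L=h^{5k},\quad j=\frac{2\log L}{h},\quad \eta=(Lm^{j})^{-2},\quad R=2^{hw/4},\quad r=\log m,\quad q=\frac r{r-1}.$$
We have $\log(1/\eta)=O(k\log^2h)$ and $\log R=\Omega(kh)$, with constants independent of $h$. So for large $h$,
$$\#\text{patterns}=(h^4+4)^k\le100^{-k}L,\qquad j\le w,\qquad R\ge5L^2/\eta^2. \tag{2}$$

### 5.3 Expansion into Subcubes

**Lemma 2.** *Let $Q\ge0$ be a function of the blocks in $D\subseteq[k]$. There are functions $c_{\sigma,S}\ge0$ on $A^D$, indexed by a partial assignment $\sigma$ within $D$ and a box $S$ on the rest of $D$, such that:*

1. *$\mathbb E\big[Q\mid y[x]=z\big]=\sum_{\sigma,S}c_{\sigma,S}(x)\,1_\sigma(z)$.*
2. *$\mathbb E_x\,c_{\sigma,S}(x)\le2^{-h|\sigma|}\,\|Q\|_q$.*
3. *If $c_{\sigma,S}(x)>0$, then $x$ fits $S$ and $\operatorname{cap}_S\{y\in\operatorname{supp}Q:\ y[x]\text{ extends }\sigma\}>0$.*

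**Proof.** *One block.* Let $f\ge0$ be a function on $\{\pm1\}^A$. Call a slab *balanced* if some probability distribution on $\operatorname{supp}f$ gives mean zero to $y(a)$ for all $a$ in the slab. For $a\in A$, put $\hat f(a)=\mathbb E[f(y)y(a)]$ and
$$f_\pm=\mathbb E[f\mid y(a)=\pm1]=\mathbb Ef\pm\hat f(a).$$

We define numbers $M^a_\lambda f\ge0$, where the label $\lambda$ is a slab or a sign.

- If $a$ lies in a balanced slab, let $\lambda$ be the first such slab in a fixed order. Set $M^a_\lambda f=\min(f_+,f_-)$ and $M^a_\pm f=f_\pm-\min(f_+,f_-)$.
- Otherwise call $a$ *exposed*, and set $M^a_\pm f=f_\pm$.

All other values are zero. In both cases
$$f_\pm=M_\pm^af+\sum_{\text{slabs }\lambda}M^a_\lambda f. \tag{3}$$
For a slab $\lambda$ we have $M^a_\lambda f\le\mathbb Ef\le\|f\|_q$. For signs we claim that
$$\big(\mathbb E_a(M^a_\pm f)^q\big)^{1/q}\le2^{-h}\|f\|_q. \tag{4}$$

To prove this, assume $f\neq0$ and note that
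$$M^a_\pm f\le2|\hat f(a)|+2\,\mathbb Ef\cdot1[a\text{ exposed}].$$
Khintchine's inequality states that $\|\sum_a\theta_ay(a)\|_r\le\sqrt r\,(\sum_a\theta_a^2)^{1/2}$. By duality, $(\mathbb E_a\hat f(a)^2)^{1/2}\le\sqrt{r/m}\,\|f\|_q$.

Next write $\mu(\operatorname{supp}f)=2^{-t}$. If a slab is not balanced, some linear form in the bits of that slab is strictly positive on $\operatorname{supp}f$. Such a form is positive with probability at most $1/2$, and these events are independent for parallel slabs. So each of the $h$ directions has at most $t$ unbalanced slabs, and at most a fraction $(t/h^3)^h$ of $A$ is exposed.

Hölder's inequality gives $\mathbb Ef\le2^{-t/r}\|f\|_q$. Since $q\le2$ and $t^{h/2}2^{-t/r}\le(hr)^{h/2}$ for all $t\ge0$, the left side of (4) is at most
$$\Big(2\sqrt{r/m}+2(r/h^2)^{h/2}\Big)\|f\|_q .$$
As $r=3h\log h$, this proves (4) for large $h$.

*Several blocks.* Number $D$ as $1,\dots,d$. The pair $(\sigma,S)$ gives each index $i$ a label $\lambda_i$. Put $Q_d=Q$ and
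$$Q_{i-1}(y_1,\dots,y_{i-1})=M^{x_i}_{\lambda_i}\,Q_i(y_1,\dots,y_{i-1},\cdot\,),\qquad c_{\sigma,S}(x)=Q_0 .$$
Repeated use of (3) gives part 1. The function $Q_i$ depends on $x$ only through $x_{i+1},\dots,x_d$. We may therefore average over $x_i$ and apply the one-block bounds at each step. This gives $\mathbb E_xQ_0^q\le2^{-hq|\sigma|}\|Q\|_q^q$, and part 2 follows.

Finally, suppose that $Q_0>0$. Choose $y_1,y_2,\dots$ in turn, keeping $Q_i(y_1,\dots,y_i)>0$. If $\lambda_i$ is a sign, the support of $Q_i(y_1,\dots,y_{i-1},\cdot)$ contains a block with $y_i(x_i)=\lambda_i$, and we choose it. If $\lambda_i$ is a slab, it contains $x_i$ and is balanced for this function, and we draw $y_i$ from a balancing distribution. The resulting distribution is $S$-uniform, as one sees by conditioning on the blocks before the last index of $D'$. This proves part 3. ∎

Call a set of pairs *light* if every rectangle $X\times Y$ inside it has $\Phi(X\times Y)\le L/R^4$. Subsets of light sets are light.

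**Lemma 3.**

1. *Let $0\le Q\le1$ and $|I|\le2w$, and fix $x_I$. The negative part of $\Phi(x,Q)$ has mean at most $L/R^4$ over the other entries of $x$.*
2. *If $T$ is not light, there are a safe $\rho$ with $|\rho|\le w$, a box $S$ on the remaining indices, and a row $x$ fitting $S$, such that $\operatorname{cap}_S\{y\in T(x):y[x]\text{ extends }\rho\}>0$.*
3. *A set satisfying condition 1 of Theorem 2 is light.*

**Proof.** For part 1, apply Lemma 2 outside $I$ to $\mathbb E_{y_I}[Q\mid y_I[x_I]=\rho]$, for each $\rho\in\{\pm1\}^I$. This gives
$$\Phi(x,Q)=\sum_{\rho,\sigma,S}c^\rho_{\sigma,S}(x)\,\pi(\rho\cup\sigma).$$
Terms with $|\sigma|\le w$ are nonnegative by Lemma 1. The mean absolute values of the other terms sum to at most $L2^{-hw}=L/R^4$.

For part 2, take a rectangle $X\times Y\subseteq T$ of weight above $L/R^4$, and use this expansion with $I=\emptyset$ and $Q=1_Y$. Some term with $|\sigma|\le w$ must be positive at some $x\in X$. Now apply Lemma 2(3).

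For part 3, suppose the set is not light. Part 2 gives a safe $\rho$, with $|\rho|\le w$, all of whose extensions violate $u$. Summing Lemma 1 over the extensions of $\rho$ to the edges at $u$ gives $\pi(\rho)=0$, a contradiction. ∎

### 5.4 Deleting Rows and Columns

**Lemma 4.** *Every set $Y$ has a subset of measure at most $\operatorname{cap}_S(Y)$ whose deletion leaves capacity zero.*

**Proof.** By linear programming duality,
$$\operatorname{cap}_S(Y)=\min_\psi\mathbb E\big[1_Y\max(0,1+\psi)\big],$$
where $\psi$ ranges over the span of the products that define $S$-uniformity. For an optimal $\psi$, delete $\{y\in Y:\psi(y)\ge0\}$. This set has measure at most the capacity. Every nonzero $Q\ge0$ supported on the remainder has $\mathbb E[Q\psi]<0$, so it is not $S$-uniform. ∎

We call such a subset a *cut* of $Y$.

**Lemma 5.** *Let $\rho\in\{\pm1\}^I$. For $e\in A^I$, let $C_e$ be the set of block tuples $b=(b_i)_{i\in I}$ with $b[e]=\rho$. If sets $B_e$ form a chain and $\mu(B_e\cap C_e)\le\eta$ for all $e$, then*
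$$\mu\Big(\bigcup_e(B_e\cap C_e)\Big)\le4^k\sqrt\eta .$$

**Proof.** Order the tuples $e$ so that $B_e$ decreases. Let $F_e$ be the set of $b$ for which $e$ is the first tuple with $b\in C_e$. The union is covered by the sets $B_e\cap F_e$, so its measure is at most
$$\sum_e\min(\eta,\mu(F_e))\le\sqrt\eta\,\sum_e\sqrt{\mu(F_e)} .$$

Identify $b$ with $W=\{(i,a):b_i(a)=\rho_i\}$ and $e$ with $\{(i,e_i):i\in I\}$. Then $b\in C_e$ means $e\subseteq W$. Let $g_e(\theta)$ be the probability that $W\cup e$ contains no earlier tuple, when $W$ includes each element independently with probability $\theta$.

The union of two independent sets of density $1/4$ has density below $1/2$. Hence $\mu(F_e)\le g_e(1/2)\le g_e(1/4)^2$. At density $1/4$, the disjoint events $F_e$ have probabilities $4^{-|I|}g_e(1/4)$. Therefore $\sum_eg_e(1/4)\le4^k$. ∎

For a staircase $T$, order the columns so that every $T(x)$ is an initial segment. Divide this order into $R$ *intervals* of measure $1/R$, which is possible because $R$ divides $2^{mk}$. Write $T|_P$ for the part of $T$ with rows in $P$.

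**Lemma 6.** *If a staircase $T$ lies in the union of two light staircases, then $\Phi(T|_P)\le3L/R$ for every set $P$ of rows.*

**Proof.** The intervals of the three staircases divide the columns into at most $R^3$ cells. A given row splits at most one interval of each staircase. For that row, discard these intervals, which have total measure at most $3/R$. Each remaining cell that meets $T(x)$ lies inside $T(x)$, and also inside that row of one of the light staircases.

So, up to measure $3/R$, the set $T|_P$ is a disjoint union of at most $2R^3$ rectangles, each inside a light set. Its weight is at most $2L/R+3\cdot2^k/R\le3L/R$. ∎

**Lemma 7.** *Let $T$ be a staircase with $\Phi(T|_P)\le3L/R$ for every $P$. Then $T$ can be made light by deleting a set of rows and a set of columns, each of measure at most $20^{-k}$.*

**Proof.** We delete in two rounds.

*First round.* Consider a pattern $(\rho,\sigma,S)$ in which $\rho$ and $\sigma$ have domains $I$ and $J$. Call it *small* if $|I|\le w$, $|J|\le j$ and $\rho\cup\sigma$ is safe. Fix a small pattern, and write $\bar I=[k]\setminus I$. For a set $Y$ of columns, $a\in A^J$ and a value $b$ of $y_I$, put
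$$Y^{a,b}=\{y_{\bar I}:(b,y_{\bar I})\in Y,\ y_J[a]=\sigma\},\qquad B(Y,a)=\{b:\operatorname{cap}_S(Y^{a,b})\ge\eta\}.$$
With $C_e$ as in Lemma 5, call a row $x$ *rich* if it fits $S$ and
$$\mu\big(B(T(x),x_J)\cap C_{x_I}\big)\ge\eta .$$

**Claim 1.** *The set $P$ of rich rows has measure at most $1/L$.*

Among the rich rows with a given value of $x_{I\cup J}$, take one with smallest $T(x)$. Combine the functions attaining the capacities for all $b\in B(T(x),x_J)\cap C_{x_I}$. The result is an $S$-uniform function $Q$ with $\mathbb EQ\ge\eta^2$. For every rich row with this value of $x_{I\cup J}$ we have $Q\le1_{T(x)}$, and (1) gives $\Phi(x,Q)\ge\eta^2$.

Round $T(x)$ up to a union $T^+(x)$ of intervals. This changes its weight by at most $2^k/R$. For the given $x_{I\cup J}$, there are at most $R$ different functions $1_{T^+(x)}-Q$, and all take values in $[0,1]$. Apply Lemma 3(1) to each of them and average over $x_{I\cup J}$. We get
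$$3L/R\ \ge\ \Phi(T|_P)\ \ge\ \eta^2\mu(P)-L/R^3-2^k/R .$$
Claim 1 now follows from (2).

Let $\mathcal Y$ be the chain consisting of $\emptyset$ and the sets $T(x)$. For every small pattern, make the following deletions, all defined from the original $T$.

- **(a)** Delete the rich rows.
- **(b)** For each $a$ and $b$, take the largest $Y\in\mathcal Y$ with $\operatorname{cap}_S(Y^{a,b})<\eta$. Delete the columns $(b,y_{\bar I})$ with $y_{\bar I}$ in a cut of $Y^{a,b}$.
- **(c)** For each $a$ and each $e\in A^I$, let $B_e$ be the largest set $B(Y,a)$, with $Y\in\mathcal Y$, that meets $C_e$ in measure less than $\eta$. Delete the columns with $y_I\in B_e\cap C_e$.

For each pattern, (b) deletes measure at most $m^j\eta\le1/L$. By Lemma 5, (c) deletes at most $m^j4^k\sqrt\eta=4^k/L$. The remaining staircase $T'$ has the following property.

> **(∗)** For every small pattern, every row $x$ fitting $S$ and every $b\in C_{x_I}$, we have $\operatorname{cap}_S\big(T'(x)^{x_J,b}\big)=0$.

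Indeed, suppose this capacity is positive. Then the row $x$ survived, and so did some column with $y_I=b$. By (b), we have $b\in B(T(x),x_J)$. By (c), the set $B(T(x),x_J)$ must then meet $C_{x_I}$ in measure at least $\eta$. So $x$ is rich, contradicting (a).

*Second round.* Fix a safe $\rho$ with domain $I$ of size at most $w$, a box $S$ on $\bar I$, and $e\in A^I$. For a set $Y$ of columns, put
$$\kappa(Y)=\operatorname{cap}_S\{y\in Y:y_I[e]=\rho\}.$$

**Claim 2.** *The set $P$ of tuples $x_{\bar I}$ that fit $S$ and satisfy $\kappa(T'(e,x_{\bar I}))\ge1/(Lm^k)$ has measure at most $1/L$.*

Suppose not. Take a function attaining $\kappa$ for the smallest of these sets $T'(e,x_{\bar I})$, and rescale it to a function $Q$ of mean 1. Its support lies in all of these sets. Since $Q\le Lm^k\le m^{2k}$, we have $\|Q\|_q\le m^{2k/r}=4^k$. By (1), $\Phi((e,x_{\bar I}),Q)\ge1$ on $P$.

Apply Lemma 2 on $\bar I$ to each function $Q_b=Q(b,\cdot)$. These vanish unless $b\in C_e$, so
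$$\Phi((e,x_{\bar I}),Q)=2^{|I|}\,\mathbb E_b\sum_{\sigma,S'}c^{\,b}_{\sigma,S'}(x_{\bar I})\,\pi(\rho\cup\sigma).$$
We have $\mathbb E_b\|Q_b\|_q\le\|Q\|_q$ and $2^{-hj}=L^{-2}$. So the terms with $|\sigma|>j$ have total mean absolute value at most
$$2^k\cdot100^{-k}L\cdot L^{-2}\cdot4^k<1/L<\mu(P).$$
Hence some term with $|\sigma|\le j$ is positive, for some $x_{\bar I}\in P$ and $b\in C_e$. Its pattern $(\rho,\sigma,S')$ is small, and Lemma 2(3) contradicts (∗). This proves Claim 2.

For every choice of $(\rho,S,e)$, delete the rows $(e,x_{\bar I})$ with $x_{\bar I}\in P$. Also take the largest $Y$, among $\emptyset$ and the sets $T'(x)$, with $\kappa(Y)<1/(Lm^k)$, and delete a cut of $\{y\in Y:y_I[e]=\rho\}$. Summed over $e$, each of these two deletions has measure at most $1/L$.

Now $\kappa$ vanishes on every surviving row that fits $S$ and has $x_I=e$. By Lemma 3(2), the remaining staircase is light. By (2), the two rounds delete rows of measure at most $2\cdot100^{-k}$ and columns of measure at most $(4^k+2)100^{-k}$. Both are at most $20^{-k}$ for large $k$. ∎

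**Proof of Theorem 2.** Process $T_1,\dots,T_\ell$ in order, maintaining a rectangle $X\times Y$ on which all staircases processed so far are light. Under condition 1, Lemma 3(3) applies and nothing is deleted. Under condition 2, intersect the staircases involved with $X\times Y$ and apply Lemmas 6 and 7.

Since $T_\ell$ contains all pairs, the final rectangle is itself light. Thus
$$\tfrac12\ \ge\ L/R^4\ \ge\ \Phi(X\times Y)\ \ge\ 1-2^k\cdot2\ell\cdot20^{-k}.$$
It follows that $\ell\ge10^k/4\ge2^k$. ∎

## 6 Lower Bound on Certificate Length

### 6.1 One Hemisphere for Each Party

Call a family of vertex sets $C(x,y)$ *split* if, for each vertex, membership depends only on $x$ or only on $y$. We combine Lichtenstein's planarisation [Lic82] with the standard reduction from satisfiability to vertex cover, in a way that keeps the two parties apart.

**Lemma 8.** *There are a connected plane graph $H$ with $O(k^2)$ vertices and maximum degree at most 3, an integer $b_0$, and a split family $C(x,y)\subseteq V(H)$ such that:*

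1. *$H$ has no vertex cover of size at most $b_0$.*
2. *$|C(x,y)|=b_0$ for all $x,y$.*
3. *For each edge of $H$ there is a vertex $u$ of $\Gamma$ such that $y[x]$ violates $u$ whenever $C(x,y)$ leaves that edge uncovered.*

**Proof.** Encode $x$ and $y$ in bits. As $m$ is a power of two, all bit strings are valid encodings. For each vertex $u$ of $\Gamma$ and each $a\in A^{\partial\{u\}}$, introduce two variables:
$$\alpha_{u,a}=\big[x_{\partial\{u\}}=a\big],\qquad \beta_{u,a}=\Big[\prod_{i\in\partial\{u\}}y_i(a_i)\ne s_u\Big].$$
Each is computed by a circuit of constant size. Describe the gates by clauses with at most three literals, and add the *mixed* clauses $\neg\alpha_{u,a}\vee\neg\beta_{u,a}$. The formula has size $O(k)$. It is unsatisfiable, because $y[x]$ always violates a vertex.

Draw its incidence graph with straight edges in general position. Put the mixed clauses on a horizontal line, the equator. Put everything belonging to $x$ above it and everything belonging to $y$ below it. There are $O(k^2)$ crossings, and each involves two edges on the same side.

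Lichtenstein's crossover is a fixed formula with clauses of at most three literals. Its incidence graph embeds in a disc with variables $t_1,t_2,t_1',t_2'$ on the boundary, in this order. An assignment to these four extends to a satisfying assignment exactly when $t_1=t_1'$ and $t_2=t_2'$.

Replace each crossing by a crossover. Along each original edge, tie successive copies of its variable together by two binary clauses, and use the last copy in the clause at its end. The formula is now planar and still unsatisfiable. We can assign the northern variables as functions of $x$ and the southern variables as functions of $y$, so that all clauses other than the mixed ones hold. The mixed clause $(u,a)$ then fails only if $y[x]$ violates $u$. Keep one unsatisfiable connected component.

Replace each variable with $t$ occurrences by a cycle of length $2t+2$, labelled alternately by its two literals. Replace each clause with $d$ literals by a clique with one vertex per literal. Join each clique vertex to its own cycle vertex carrying that literal, respecting the cyclic order of the occurrences. This gives $H$. Put $b_0=\sum(t+1)+\sum(d-1)$, summed over variables and clauses.

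A cover of size at most $b_0$ would take one alternating class of each cycle and omit one vertex of each clique. The omitted vertices would identify a true literal in every clause. This proves part 1.

Let $C(x,y)$ contain the cycle vertices labelled by true literals, and all but one vertex of each clique. In a clause that is not mixed, omit the first true literal. In a mixed clause, omit the northern literal if it is true, and the southern literal otherwise. This last choice depends only on $x$, so the family is split. An edge can be uncovered only if it joins a false mixed clause to its southern literal. Parts 2 and 3 follow. ∎

### 6.2 From Vertex Covers to Maps

**Lemma 9.** *Let $H$ be a connected plane graph with at least four vertices and maximum degree at most 3. There is a triangulation $G$ of the sphere with $V(H)\subseteq V(G)$, with $O(|V(H)|)$ vertices and maximum degree at most 21, and a set $K\subseteq V(G)\setminus V(H)$, such that:*

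1. *The covering constraints of $G$ include $\xi_t\ge1$ for all $t\in K$, and $\xi_u+\xi_v\ge1$ for all $uv\in E(H)$.*
2. *Every other covering constraint contains a vertex of $K$.*

**Proof.** In each face of $H$, with boundary walk $v_1\dots v_t$, add a cycle $w_1\dots w_t$ and join $w_i$ to $v_i$ and $v_{i+1}$. Triangulate the inside of this cycle in a zigzag. We obtain a simple triangulation $G_0\supseteq H$ of maximum degree at most 9. Now modify $G_0$ in three steps.

1. In each face, place an octahedron $c_0,\dots,c_5$, where $c_i$ is adjacent to $c_{i\pm1}$ and $c_{i\pm2}$, with indices modulo 6. Its outer triangle is $c_0c_2c_4$. Assign these three vertices to the three sides of the face, and join each to both ends of its side. Let $K$ consist of all octahedron vertices.
2. In each triangle $c_ic_{i+1}c_{i+2}$, add a vertex $d_i$ adjacent to its three corners. Then add $d_i'$ adjacent to $d_i$, $c_{i+1}$ and $c_{i+2}$.
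3. Each edge $uv$ of $G_0$ now lies in two faces $uva$ and $uva'$, with $a,a'\in K$. Delete $uv$. If $uv\notin E(H)$, add the edge $aa'$. If $uv\in E(H)$, add a path $u\,e\,e'\,v$ and join both new vertices $e,e'$ to $a$ and $a'$.

The result $G$ is a simple triangulation. Vertices of $G_0$ have degree at most $2\cdot9+3=21$, and all others have degree at most 13. Part 1 follows from
$$N^+(d_i)\triangle N^+(d_i')=\{c_i\},\qquad N^+(e)\triangle N^+(e')=\{u,v\}.$$

For part 2, the signatures with respect to $K$ are as follows.

| Vertex | Signature |
|---|---|
| $c_i$ | its own octahedron without $c_{i+3}$, and at most one further vertex |
| $d_i$ | $\{c_i,c_{i+1},c_{i+2}\}$ |
| $d_i'$ | $\{c_{i+1},c_{i+2}\}$ |
| $e,\ e'$ | $\{a,a'\}$, from two different octahedra |
| $v\in V(G_0)$ | two vertices from the octahedron of each face at $v$ |

A vertex of $G_0$ lies on at least three faces, and two such vertices share at most two faces. So all signatures are nonempty, and the only equal ones belong to the pairs $e,e'$. ∎

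### 6.3 Proving that the Upper Bound is Tight

**Theorem 3.** *There is a constant $\varepsilon>0$ with the following property. For every sufficiently large $n$, some triangulation of the sphere with at most $n$ vertices and maximum degree at most 21 has an ICS, and all its semantic certificates have length at least $2^{\varepsilon\sqrt n}$.*

**Proof.** Apply Lemmas 8 and 9, with $k=\Theta(\sqrt n)$ chosen so that $G$ has at most $n$ vertices. The ICSes of $G$ are exactly the sets that contain $K$ and a vertex cover of $H$. Hence $\gamma(G)-1\ge|K|+b_0$.

Take a semantic certificate of length $\ell$. Let $T_t$ be the set of pairs $(x,y)$ for which the indicator vector of $K\cup C(x,y)$ falsifies line $t$. Since the family is split, $T_t$ is defined by an inequality $f(x)+g(y)<\theta$. It is therefore a staircase.

The set $T_t$ is empty for the Boolean bounds, for the budget, and for every covering constraint that meets $K$. The remaining covering constraints are edges of $H$, and their staircases satisfy condition 1 of Theorem 2 by Lemma 8(3). The staircase of an inferred line satisfies condition 2, by soundness. Every pair falsifies the last line. Theorem 2 gives $\ell\ge2^k$. ∎

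**Theorem 4.** *Fix $\Delta\ge21$. Consider the planar graphs that have at most $n$ vertices, have maximum degree at most $\Delta$, and admit an ICS. The largest length of a shortest certificate among them is $2^{\Theta(\sqrt n)}$. The same holds when we restrict to triangulations or allow semantic certificates.*

**Proof.** Combine Theorems 1 and 3. ∎

## 7 Conclusion

We have determined, up to a constant factor in the exponent, how the certificates of Latour et al. grow on maps in which each region has at most $\Delta$ neighbours, for fixed $\Delta\ge21$. In the worst case, $2^{\Theta(\sqrt n)}$ lines are necessary and sufficient, and stronger two-premise rules do not help. The constant $\varepsilon$ that we obtain is very small, so the lower bound is asymptotic and says nothing about maps as small as the soccer ball.

Three questions remain open here: how far the degree bound 21 can be lowered, whether the factor $\log n$ is needed for unbounded degrees, and whether redundance-based rules give short certificates for our maps.
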